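\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{itemsep=1pt,topsep=2pt,leftmargin=*}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Top}{\operatorname{Top}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\allowdisplaybreaks

\title{\textbf{A Worst-Case Exponential Depth Barrier for\\ Auxiliary-Loss-Free Load Balancing,\\ and Its Removal by Randomly Delayed Biases}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Sparse Mixture-of-Experts (s-MoE) models are commonly balanced by adding a bias to each expert's score and revising it once per batch. \citet{han} analyzed this Auxiliary-Loss-Free Load Balancing (ALF-LB) procedure for one layer with stationary scores. We treat all $D$ layers of a model in training. Each layer's biases alter the scores of later layers, and training changes the loads at frozen biases by a relative amount of order $\Delta$ per iteration. We assume bounded scores, independent tokens within a batch, and $K\le E/2$ active experts out of $E$.
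First, even when every layer has independent scores with densities bounded above and below, the worst-case drift that biases shared by a batch can tolerate is $e^{-\Theta(D)}$. Above this scale, every rule that chooses shared biases from past scores can be forced to send almost all or almost none of some batch to one expert. Below it, ALF-LB with a linear update and sufficiently large batches stays balanced.
Second, we remove the barrier by giving most tokens the biases of a randomly chosen earlier iteration and prescribing the routes of a small reserve. For small drift and large target load $L$, after a burn-in, the relative imbalance of every expert, layer and batch is $\widetilde O(\Delta+L^{-1/2})$ with high probability. Depth enters only through a logarithm. If conditional score densities are at most $\lambda$, the affinity lost against optimal balanced routing under the same upstream biases is $\widetilde O(\sqrt{\lambda\Delta E/K}+L^{-1/2})$.
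Third, up to logarithms, this imbalance is optimal among single-shot rules with small affinity loss. The sum of the two errors is also optimal, for $\lambda\ge8$, small $\Delta$, and depth polynomial in $1/\Delta$.
\end{abstract}

\section{Introduction: Load Balancing in Deep s-MoE Training}

An s-MoE layer applies only a few of its experts to each token \citep{shazeer}. The saving is realized only if the experts receive comparable numbers of tokens, since the busiest expert holds up the layer. ALF-LB \citep{wang}, used to train DeepSeek-V3 \citep{deepseek}, lowers the scores of overloaded experts and raises those of underloaded ones. It is \emph{single-shot}: the biases are fixed before a batch is processed, and no optimization problem is solved during the forward pass.

What one wants from such a procedure is balance in every layer and every batch while the model learns. This paper asks whether a single-shot procedure can guarantee that, and at what cost in routing quality.

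\subsection{Why Layers Cannot Be Balanced in Isolation}

A token that is rerouted in one layer enters all later layers with a different embedding. A correction to the first layer is therefore a disturbance to the second, whose correction disturbs the third, and so on. The later layers learn of these disturbances only after the batch has passed. Thus the scores of a layer move for two reasons: training moves them, and so do the other layers' balancers. A small learning rate controls the first effect but need not control the second.

\subsection{Bias Updates: Background and Related Work}

The closest work is that of \citet{han}, who identify ALF-LB with a primal-dual method for an assignment problem. For one layer, they prove approximate balance when the scores are fixed, and logarithmic regret when the scores are drawn from a fixed product distribution with bounded, positive densities. They also point to the number of layers as the reason that balancing must be single-shot. We take the assignment benchmark, the density assumptions and the single-shot requirement from their paper.

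Several other updates have since been studied. These include quantile rules \citep{eqb}, an integral-derivative controller \citep{jin}, and a linear integral controller, for which \citet{hou} give a local one-layer analysis and experiments under data shifts. Each uses one bias per expert for the entire batch, so our impossibility theorem covers all of them. Our criterion, the worst violation over layers and iterations, is the two-sided form of one reported by \citet{jin}. BASE layers \citep{lewis} solve an assignment problem inside the forward pass and are not single-shot.

\subsection{The Delayed ALF-LB Algorithm}\label{sec:alg}

There are $D$ layers of $E$ experts, and each of the $T$ tokens in a batch selects $K$ experts per layer. Put $q=K/E$ and let $L=qT$ be the target load. The algorithm has a step size $\eta$ and integer parameters $W,M,R$. It stores bias arrays $p^{(m)}\in\R^{D\times E}$, with $p^{(m)}=0$ for $m\le1$. Iteration $n$ makes one forward pass, in which tokens have three roles.
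\begin{enumerate}
\item $M$ \emph{scout} tokens are routed with the current array $p^{(n)}$.
\item Each of $T-M-R$ \emph{main} tokens draws its own independent uniform $j_1,j_2\in\{1,\dots,W\}$ and is routed with $p^{(n-j_1-j_2)}$. It keeps this delay in all layers.
\item $R$ \emph{reserve} tokens have prescribed routes. Let $B^{(n-1)}_{\ell k}$ be the number of non-reserve tokens that selected expert $k$ of layer $\ell$ in the previous batch. In layer $\ell$, list each expert $k$ consecutively $L-B^{(n-1)}_{\ell k}$ times, and deal these $KR$ entries cyclically to the reserve tokens. If all multiplicities lie in $[0,R]$, each token gets $K$ distinct experts. Otherwise, and when $n=1$, prescribe arbitrary routes.
\item Let $\bar x^{(n)}_{\ell k}$ be the fraction of scouts that selected expert $k$ of layer $\ell$, and set
\begin{equation}\label{eq:update}
p^{(n+1)}_{\ell k}=p^{(n)}_{\ell k}+\eta\bigl(q-\bar x^{(n)}_{\ell k}\bigr).
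\end{equation}
\end{enumerate}
Update \eqref{eq:update} is ALF-LB with a constant linear step, applied to the scouts. The algorithm reads only token counts and keeps the latest $2W+1$ arrays.

\subsection{Contributions and Organization of Paper}

Section~\ref{sec:model} defines the drift $\Delta$ of a training run, the imbalance of a batch, and its affinity shortfall.

Section~\ref{sec:shared} shows that one-layer guarantees do not compose. There are networks of depth $O(\log(1/\Delta))$, each layer of which has independent scores with bounded, positive densities, on which any given shared-bias rule suffers an almost complete collapse in some batch (Theorem~\ref{thm:collapse}). Conversely, on networks with such layers, ALF-LB from a balanced start amplifies drift and sampling noise by at most $C^D$ (Proposition~\ref{prop:alf}). The constants here may depend on $E$.

Section~\ref{sec:delay} proves that Delayed ALF-LB has no such amplification (Theorem~\ref{thm:main}). Its imbalance bound, for small drift and large batches, needs no density assumption and no bound on how strongly layers interact. The networks may be produced by any optimizer and may depend on all earlier routing decisions.

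Section~\ref{sec:lower} gives lower bounds for all single-shot rules. The imbalance bound cannot be improved, beyond a logarithm, by a rule with small shortfall (Proposition~\ref{prop:floor}). At polynomial depth and small drift, the square-root term in the shortfall cannot be improved without paying for it in imbalance (Theorem~\ref{thm:sqrt}). Finally, a stronger benchmark, which pools tokens routed with different upstream biases, is unattainable at large depth (Proposition~\ref{prop:pool}).

All lower bounds are worst-case statements about networks with unrestricted score maps. We do not claim that trained language models exhibit them. We report no experiments and have not optimized constants.

\subsubsection{Averaging, Agreement and Parallel Complexity: Connections and Related Works}

Dual methods control resource use cumulatively over time \citep{balseiro}, and averaging their primal responses yields nearly feasible solutions \citep{nedic}. Drawing a random iterate is a familiar way to realize such an average \citep{agarwal}. Our algorithm uses this idea to turn balance over time into balance within each batch. Its reserve tokens ignore their scores, as all tokens do in hash routing \citep{roller}. Price tracking in a single drifting market is studied by \citet{cheung}.

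The collapse construction makes the balancers carry out approximate agreement \citep{dolev}. It borrows the repeated subdivision of a path from the theory of wait-free computation \citep{herlihy}, and intersecting rows and columns from quorum systems \citep{maekawa}. The shortfall lower bound hides information behind staggered thresholds, following \citet{nemirovski}.

\section{A Framework for Single-Shot Balancing of All Layers}\label{sec:model}

\subsection{Networks, Rules and Drift}

Throughout, $q\le1/2$ and $L$ is a positive integer. A \emph{route} is a vector in $\{0,1\}^E$ with $K$ ones. We write $\Top(v)$ for the sum of the $K$ largest coordinates of $v$, $\diam(v)=\max_kv_k-\min_kv_k$, and $\|\cdot\|$ for the Euclidean norm.

A \emph{network} consists of a distribution of tokens $\omega$ and measurable score maps $\Gamma_1,\dots,\Gamma_D$. Under an array $p\in\R^{D\times E}$, the token has scores
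\[
\gamma_\ell=\Gamma_\ell(\omega,x_1,\dots,x_{\ell-1})\in[0,1]^E
\]
in layer $\ell$, and its route $x_\ell$ marks the $K$ largest coordinates of $\gamma_\ell+p_\ell$. Ties are broken by index. A \emph{run} is a sequence of networks, the $n$-th of which may depend on everything that happened before iteration $n$.

At iteration $n$, a \emph{single-shot rule} chooses arrays $p^{[1]},\dots,p^{[T]}$ using the scores and routes of earlier batches and its own randomness. Then $T$ independent tokens are drawn from the $n$-th network, and token $i$ is routed with $p^{[i]}$. The rule has \emph{shared biases} if these $T$ arrays always coincide. Delayed ALF-LB is single-shot, because the bias $2x$ forces the route $x$.

Let $\pi^{(n)}_{\ell k}(p)$ be the probability that a token of the $n$-th network, routed with $p$, selects expert $k$ in layer $\ell$. The run has \emph{drift} $\Delta$ if
\begin{equation}\label{eq:drift}
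\left|\ln\frac{q+\pi^{(n+1)}_{\ell k}(p)}{q+\pi^{(n)}_{\ell k}(p)}\right|\le\Delta\qquad\text{for all }n,\ell,k,p.
\end{equation}
This holds, for instance, if one iteration changes each expected load by at most $\Delta L$. Since $p$ is frozen in \eqref{eq:drift}, the drift measures changes in the weights and data only.

A run is \emph{$\lambda$-smooth} if, for all $n,p,\ell$, each coordinate of $\gamma_\ell$ has conditional density at most $\lambda$ given the other coordinates. It is \emph{$(a,\lambda)$-regular} if these coordinates are independent, with continuous densities on $[0,1]$ taking values in $[a,\lambda]$, where $a>0$. Regular runs are $\lambda$-smooth. At fixed $n$ and upstream biases, each of their layers satisfies the density assumptions of \citet[Section 5]{han}.

\subsection{Imbalance and Affinity Shortfall}

Let $x_{i\ell}$ and $\gamma_{i\ell}$ be the route and scores of token $i$ in batch $n$, and let $A^{(n)}_{\ell k}=\sum_ix_{i\ell k}$. The \emph{imbalance} is
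\[
I_n=\max_{\ell,k}\bigl|A^{(n)}_{\ell k}/L-1\bigr|.
\]
Ignoring the scores makes it easy to obtain $I_n=0$, so we also measure affinity. For a token of the $n$-th network routed with $p$, let
\[
V^{(n)}_\ell(p)=\sup\bigl\{\E\ip{y}{\gamma_\ell}:\ y\text{ is a random route coupled with }\gamma_\ell,\ \E y=q\ones\bigr\}.
\]
This is the population value of the balanced assignment problem of \citet{han} in layer $\ell$. It depends on $p$ only through earlier layers. The \emph{shortfall} is
\[
S_n=\max_\ell\Bigl(\frac1{KT}\sum_{i=1}^T\bigl[V^{(n)}_\ell(p^{[i]})-\ip{x_{i\ell}}{\gamma_{i\ell}}\bigr]\Bigr)_+.
\]
Thus each token is compared with optimal balanced routing under its own upstream biases. Section~\ref{sec:pool} explains this choice. In lower bounds, any unused layers are given independent uniform scores.

\section{The Exponential Barrier for Shared Biases}\label{sec:shared}

\subsection{Section Assumptions}

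In this section all rules have shared biases. Fix an integer $r>2/q$. Call layer $\ell$ \emph{collapsed} under $p$ if
\[
\pi_{\ell1}(p)\le2/r\qquad\text{or}\qquad\pi_{\ell1}(p)\ge1-2/r.
\]
We build a network in which each token computes an integer label from its own routes. If no layer collapses, all labels lie within one of each other. Drift carries the labels across an exponentially long range, which the rule can explore only one label per batch.

\subsection{Two Score Distributions}

We define product distributions $\nu_+$ and $\nu_-$. Under $\nu_+$, call a score vector a \emph{probe} if $\gamma_1\in[0.6,0.7]$ and all other coordinates lie in $[0.45,0.55]$. Call it \emph{typical} if $\gamma_1\in[0.85,0.95]$ and all other coordinates lie in $[0.45,0.55]$. Choose continuous positive densities, bounded by $20$, such that
\[
\nu_+(\text{probe})=1/r,\qquad\nu_+(\text{typical})=1-2/r.
\]
To do so, let the other coordinates all lie in $[0.45,0.55]$ with probability $1-1/(2r)$. The masses then required of $\gamma_1$ in its two intervals sum to less than one. Obtain $\nu_-$, with its probes and typical vectors, by replacing $\gamma_1$ with $1-\gamma_1$. Only the first coordinate differs, so every mixture of $\nu_+$ and $\nu_-$ is a product distribution with densities in $[a,20]$, for some $a=a(E,r)>0$.

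A token of sign $+$ \emph{complies} if it selects expert 1, and a token of sign $-$ complies if it does not.

\begin{lem}\label{lem:sign}\textbf{(Marked Signs)}
Fix the biases of one layer.
\begin{enumerate}[label=\alph*.]
\item There is a sign, called the mark of the layer, all of whose probes and typical vectors comply.
\item If some probe of a sign complies, then every typical vector of that sign complies.
\end{enumerate}
\end{lem}
\begin{proof}
Let $v$ be the bias vector and $t$ the $K$-th largest of $v_2,\dots,v_E$. For probes and typical vectors, the biased score that expert 1 must beat lies in $[t+0.45,t+0.55]$. So the mark can be taken to be $+$ if $v_1\ge t$, and $-$ otherwise. If a $+$ probe complies, then $v_1+0.7\ge t+0.45$, and hence $v_1+0.85>t+0.55$. The other sign is symmetric.
\end{proof}

\subsection{Balance Forces Agreement}

A \emph{grid} is a group of $r^2$ layers arranged in $r$ rows and $r$ columns. A token enters it with a sign $s$. It picks a uniform row if $s=+$ and a uniform column if $s=-$. In the picked layers its scores are drawn from $\nu_s$ conditioned on being a probe, and elsewhere from $\nu_s$ conditioned on not being one. Given $s$, its scores in each layer have law $\nu_s$. The token is \emph{alerted} if it complies in a picked layer. All such random choices are part of $\omega$.

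\begin{lem}\label{lem:grid}\textbf{(Detecting Disagreement)}
For any biases of a grid, there is a sign all of whose tokens are alerted. If almost all tokens have the same sign and no layer of the grid is collapsed, then almost no token is alerted.
\end{lem}
\begin{proof}
If every row contains a layer marked $+$, all $+$ tokens are alerted. Otherwise some row is entirely marked $-$. It meets every column, so all $-$ tokens are alerted. For the second claim, a complying probe of the common sign would collapse its layer by Lemma~\ref{lem:sign}b.
\end{proof}

A \emph{round} consists of two grids. A token with integer label $v$ takes the sign $(-1)^{\lfloor v/2\rfloor}$ in the first and $(-1)^{\lfloor(v+1)/2\rfloor}$ in the second. In each grid exactly one of the labels $v\pm1$ has the opposite sign; call it the \emph{partner} of $v$. The two grids give different partners. A token alerted in exactly one grid adds its partner in that grid to its label. Every other token doubles its label.

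\begin{lem}\label{lem:agree}\textbf{(Approximate Agreement)}
Suppose no layer of a round is collapsed. If the entering label is almost surely $v$, the new label is almost surely $2v$. If the entering label is supported on two consecutive integers, so is the new label.
\end{lem}
\begin{proof}
The first claim follows from Lemma~\ref{lem:grid}. Suppose the labels lie in $\{v,v+1\}$. In one grid they have the same sign, so there are no alerts. In the other they are partners. Thus $v$ becomes $2v$ or, if alerted, $2v+1$, while $v+1$ becomes $2v+2$ or, if alerted, $2v+1$. All tokens with one of the two labels are alerted, so $2v$ and $2v+2$ do not both occur.
\end{proof}

\subsection{Collapse at Logarithmic Depth}

\begin{thm}\label{thm:collapse}\textbf{(Shared Biases Collapse)}
There is an absolute constant $C$ with the following property. Let $0<\Delta\le1/2$, $n_0\ge1$, and $D\ge Cr^2\ln(1/(q\Delta))$. For every single-shot rule with shared biases, there is an $(a(E,r),20)$-regular run with drift $\Delta$, constant through iteration $n_0$, such that with probability at least $1-\Delta$ some layer is collapsed at some iteration
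\[
n_0<n\le n_0+2\lceil1/(q\Delta)\rceil.
\]
\end{thm}
\begin{proof}
Put $H=\lceil1/(q\Delta)\rceil$, $m=\lceil\log_2(H+1)\rceil$ and $b=\lceil4\ln(1/\Delta)\rceil$. A token starts with label $1$ with probability $\theta$, and with label $0$ otherwise. It passes through $m$ rounds and then $b$ \emph{output layers}. Draw a table of independent uniform signs $s_{v,j}$, indexed by final labels $v$ and output layers $j$. In output layer $j$, a token labeled $v$ draws its scores from $\nu_{s_{v,j}}$ with probability $\rho$, and from $\nu_+$ otherwise. This uses $2r^2m+b$ layers.

Through iteration $n_0$, set $\rho=\theta=0$. Raise $\rho$ to $1$ in $H$ equal steps, and then raise $\theta$ to $1$ in $H$ equal steps. Each step changes every $\pi_{\ell k}(p)$ by at most $1/H\le q\Delta$, so \eqref{eq:drift} holds. The scores of each layer follow a mixture of $\nu_+$ and $\nu_-$, so the run is regular.

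Index iterations by $t=n-n_0-H$. Couple the run with a \emph{reference run}, whose output layers look up $\min\{v,\max(t,0)\}$ in place of $v$. For $t\ge1$, the biases chosen in the reference run up to and including time $t$ are independent of the table rows $v\ge t$.

Let $t^*$ be the first $t\ge1$ at which, in the reference run, either a layer of some round is collapsed or the final label exceeds $t$ with positive probability. This condition depends only on $t$ and the current biases. At time $H$ all tokens start with label $1$, and $2^m>H$. Hence $t^*\le H$ by Lemma~\ref{lem:agree}.

We claim that, with probability at least $1-\Delta$, the reference biases at time $t^*$ collapse a layer of the true network at that time. Condition on $t^*$ and these biases. If no layer of a round is collapsed, Lemma~\ref{lem:agree} confines the final labels to a set $\{v,v+1\}$, and $v\ge t^*$. These two table rows are still uniform. In each output layer, independently with probability $1/4$, both entries equal the layer's mark. That layer is then collapsed by Lemma~\ref{lem:sign}a. The claim follows from $(3/4)^b\le\Delta$.

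Suppose the true run has no collapse after iteration $n_0$ and before time $t^*$. Then the two runs almost surely coincide through the choice of biases at $t^*$. Indeed, the table is unused through iteration $n_0$. All final labels are $0$ during the next $H$ iterations, by Lemma~\ref{lem:agree}. For $1\le t<t^*$ the truncation has no effect, by the definition of $t^*$. Thus the true run collapses with probability at least $1-\Delta$. Averaging over tables gives a fixed table with the same property.
\end{proof}

The initial network does not depend on the table. The theorem therefore holds even if the rule knows that network and starts in perfect balance.

\subsection{ALF-LB Tolerates Exponentially Small Drift}

For a horizon $N$ and a failure probability $\delta\in(0,1)$, define
\begin{equation}\label{eq:sigma}
\tau=\ln(6DEN/\delta),\qquad\sigma=\sqrt{\tau/L}.
\end{equation}

\begin{prop}\label{prop:alf}\textbf{(Exponential Upper Bound)}
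Consider an $(a,\lambda)$-regular run with drift $\Delta$. Start from an array with $\pi^{(1)}_{\ell k}(p^{(1)})=q$ for all $\ell,k$, and use the shared-bias update
$p^{(n+1)}_{\ell k}=p^{(n)}_{\ell k}+(L-A^{(n)}_{\ell k})/(\lambda ET)$.
There is $C=C(E,a,\lambda)$ such that, with probability at least $1-\delta$, $I_n\le C^D(\Delta+\sigma)$ for all $n\le N$.
\end{prop}
\begin{proof}
First fix the score law of one layer, with densities $\varphi_k$, and write $\pi(v)$ for its selection probabilities at bias $v$. By \citet[Section 5.4]{han}, the Jacobian of $\pi$ is symmetric with quadratic form $\sum_{k<j}w_{kj}(d_k-d_j)^2$, where
\[
w_{kj}=\int\varphi_k(s-v_k)\varphi_j(s-v_j)P_{kj}(s)\,ds
\]
and $P_{kj}(s)$ is the probability that exactly $K-1$ of the other $E-2$ biased scores exceed $s$. Thus $w_{kj}\le\lambda$. Put $\kappa=a^E/(4\lambda E^2)$. If $\diam(v)\le1-\kappa$, the supports of the biased scores share an interval of length $\kappa$. Integrating over its middle third gives $w_{kj}\ge(a\kappa/3)^E$.

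Suppose $\diam(v)>1-2\kappa$, and let $k$ and $j$ have the largest and smallest bias. With probability at least $a^E/E^2$ they also have the largest and smallest raw score, so $k$ is selected and $j$ is not. The reverse outcome requires $\gamma_j>1-2\kappa$. Hence $\pi_k-\pi_j\ge4\lambda\kappa-2\lambda\kappa\ge2\kappa$.

Consequently $\|\pi(v)-q\ones\|\le\kappa$ implies $\diam(v)\le1-2\kappa$. The noiseless step $-(\pi(v)-q\ones)/(\lambda E)$ then stays in the region $\diam\le1-\kappa$. Integrating the Jacobian along this step shows that it multiplies $\|\pi(v)-q\ones\|$ by at most $1-c$, where $c=(a\kappa/3)^E/\lambda$.

Now put $e^{(n)}_\ell=\|\pi^{(n)}_\ell(p^{(n)})-q\ones\|$. By Hoeffding's inequality, with probability at least $1-\delta$, every $A^{(n)}_{\ell k}/T$ with $n\le N$ is within $\sigma$ of its conditional mean. Changing one layer's bias by $d$ changes a token's route in that layer with probability at most $2\lambda E\|d\|_\infty$, and otherwise changes none of its routes. Drift changes each probability by at most $2\Delta$. Changing the biases one layer at a time therefore gives, whenever $e^{(n)}_\ell\le\kappa$,
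\[
e^{(n+1)}_\ell\le(1-c)e^{(n)}_\ell+C_1\Bigl(\Delta+\ell\sigma+\sum_{j<\ell}e^{(n)}_j\Bigr),\qquad C_1=C_1(E,\lambda).
\]
Let $C_2=\max(2,3C_1/c)$. If $C_2^D(\Delta+\sigma)\le\kappa$, induction on $n$ yields $e^{(n)}_\ell\le C_2^\ell(\Delta+\sigma)$, and $I_n\le(\max_\ell e^{(n)}_\ell+\sigma)/q$. Otherwise the trivial bound $I_n\le E$ suffices after enlarging $C$.
\end{proof}

\section{Depth-Independent Balance via Random Delays}\label{sec:delay}

\subsection{Section Assumptions}\label{sec:params}

Consider any run with drift $\Delta$, and let $\tau,\sigma$ be as in \eqref{eq:sigma}. Fix $\eta\in(0,1/8]$ and assume
\[
\epsilon:=\max\Bigl\{\sqrt{\Delta/(\eta q)},\ \sigma\Bigr\}\le\frac1{100}.
\]
Run the algorithm of Section~\ref{sec:alg} with
\[
W=\lceil1/(\eta q\epsilon)\rceil,\qquad M=\lceil\sigma L\rceil,\qquad R=\lceil18\epsilon T\rceil.
\]
Then $W\Delta\le1.01\epsilon$ and $\tau/\sigma\le M\le1.01\sigma L$. For $0\le n-m\le2W$, condition \eqref{eq:drift} gives
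\begin{equation}\label{eq:stale}
|\pi^{(n)}_{\ell k}(p)-\pi^{(m)}_{\ell k}(p)|\le3\epsilon\bigl(q+\pi^{(m)}_{\ell k}(p)\bigr),\qquad
\|\pi^{(n)}_\ell(p)-\pi^{(m)}_\ell(p)\|_1\le6\epsilon K.
\end{equation}
We say that the \emph{smooth case} holds if the run is $\lambda$-smooth and $\eta\le1/(8\lambda)$. Below we fix a layer and suppress its index. The argument of $\pi$ or $V$ is always the full array.

\subsection{Deterministic Estimates}

The scout biases need not converge. We use only that they are bounded, which follows from the dominance argument of \citet[Section 4]{han}.

\begin{lem}\label{lem:bounded}\textbf{(Bounded Biases)}
For all $m$, we have $\ip{p^{(m)}}{\ones}=0$, $\|p^{(m)}\|_\infty\le9/8$ and $\|p^{(m)}\|^2\le E$.
\end{lem}
\begin{proof}
The updates sum to zero. If $p_k-p_j>1$, every scout that selects $j$ also selects $k$, so this gap does not increase. Otherwise it increases by at most $\eta$. Thus $\diam(p^{(m)})\le9/8$. A zero-sum vector $v$ satisfies $\|v\|_\infty\le\diam(v)$ and $\|v\|^2\le E\diam(v)^2/4$.
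\end{proof}

Let $U^{(n)}(p)=\E\ip{x}{\gamma}$ be the expected affinity collected in the layer under $p$.

\begin{lem}\label{lem:dual}\textbf{(Duality Bound)}
If the layer's biases sum to zero, then $V^{(n)}(p)-U^{(n)}(p)\le\ip{p}{\pi^{(n)}(p)}$. In the smooth case, $2\eta\|\pi^{(n)}(p)-q\ones\|^2$ may be subtracted from the right side.
\end{lem}
\begin{proof}
Hold the upstream biases fixed, and put $F(v)=\E\Top(\gamma+v)-q\ip{v}{\ones}$. Every random route with $\E y=q\ones$ satisfies $\E\ip{y}{\gamma}\le F(v)$. Hence $V\le\inf F\le F(p)=U+\ip{p}{\pi}$.

In the smooth case, ties have probability zero and $\nabla F(v)=\pi(v)-q\ones$. Expert $k$ is selected when $\gamma_k+v_k$ exceeds the $K$-th largest of the other biased scores. So $\pi_k$ is Lipschitz, has slope at most $\lambda$ in $v_k$, is nonincreasing in the other coordinates, and is invariant under common shifts. Almost everywhere, the Hessian of $F$ thus has zero row sums, nonpositive off-diagonal entries, and diagonal entries at most $\lambda$. Its norm is at most $2\lambda$. A gradient step with step size $1/(2\lambda)$ gives $\inf F\le F(p)-\|\nabla F(p)\|^2/(4\lambda)$.
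\end{proof}

\subsection{Averages over a Window}

We use the following form of Chernoff's bound. Suppose a fixed number of adapted variables $Y_i\in[0,1]$ have conditional means $\mu_i$, and let $s\in(0,1]$. With probability at least $1-2e^{-\tau}$,
\begin{equation}\label{eq:chernoff}
\Bigl|\sum_i(Y_i-\mu_i)\Bigr|\le s\sum_i\mu_i+\tau/s.
\end{equation}
This follows from Markov's inequality and the conditional bounds $\E e^{\pm s(Y_i-\mu_i)}\le e^{s^2\mu_i}$.

Write $\mu^{(m)}=\pi^{(m)}(p^{(m)})$. For $t>W$, let $\operatorname{avg}_t$ denote the average over $m=t-W,\dots,t-1$. Let $\mathcal G$ be the event that the following hold for all layers, all experts, and all time indices up to $N$.
\begin{enumerate}[label=(G\arabic*)]
\item $|\operatorname{avg}_t(\bar x^{(m)}_k-\mu^{(m)}_k)|\le\epsilon\,(q+\operatorname{avg}_t\mu^{(m)}_k)$.
\item $\operatorname{avg}_t\ip{p^{(m)}}{\mu^{(m)}-\bar x^{(m)}}\le\epsilon K$.
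\item $\|\bar x^{(m)}-\mu^{(m)}\|^2\le4\sigma K$.
\item In each batch, the main tokens' selections of expert $k$ satisfy \eqref{eq:chernoff} with $s=\sigma$.
\item In batch $n$, the sum of $[V^{(n)}(p^{[i]})-\ip{x_i}{\gamma_i}]/K$ over main tokens exceeds its conditional mean by at most $\sigma T$.
\end{enumerate}
In (G4) and (G5) we condition on the past and the current network, but not on the fresh delays.

\begin{lem}\textbf{(Concentration)}
$\Pr(\mathcal G)\ge1-\delta$.
\end{lem}
\begin{proof}
For (G1), apply \eqref{eq:chernoff} with $s=\epsilon$ to the $MW$ scouts of the window, and use $\tau/(\epsilon MW)\le\sigma\eta q\le\epsilon q$. For (G2), each scout has $\ip{p^{(m)}}{x}/K\in[-2,2]$. The Azuma--Hoeffding inequality bounds the failure probability by $e^{-MW\epsilon^2/8}\le e^{-\tau}$.

For (G3), the norm has conditional mean at most $\sqrt{K/M}$, and one scout changes it by at most $\sqrt{2K}/M$. By McDiarmid's inequality, it exceeds $2\sqrt{K\tau/M}$ with probability at most $e^{-\tau}$; recall that $\tau/M\le\sigma$. For (G5), the terms lie in $[-1,1]$, and Hoeffding's inequality gives $e^{-\sigma^2T/2}\le e^{-\tau}$. Including (G4), the total is at most $ND(4E+3)e^{-\tau}\le\delta$.
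\end{proof}

The next lemma replays the arrays of a past window on the current network. Define
\[
b_k(n,t)=\frac1q\operatorname{avg}_t\pi^{(n)}_k(p^{(m)}).
\]

\begin{lem}\label{lem:window}\textbf{(Replaying a Window)}
On $\mathcal G$, for $W<t\le n\le\min(t+W,N)$,
\[
|b_k(n,t)-1|\le13\epsilon,\qquad
\frac1K\operatorname{avg}_t\bigl[V^{(n)}(p^{(m)})-U^{(n)}(p^{(m)})\bigr]\le16\epsilon+\frac\eta2.
\]
In the smooth case the term $\eta/2$ may be omitted.
\end{lem}
\begin{proof}
Summing \eqref{eq:update} over the window and using Lemma~\ref{lem:bounded} gives
\[
|\operatorname{avg}_t\bar x^{(m)}_k-q|=\frac{|p^{(t-W)}_k-p^{(t)}_k|}{\eta W}\le3\epsilon q.
\]
By (G1), $u=\operatorname{avg}_t\mu^{(m)}_k/q$ satisfies $|u-1|\le3\epsilon+\epsilon(1+u)$, so $|u-1|\le6\epsilon$. By \eqref{eq:stale}, $|b_k(n,t)-u|\le3\epsilon(1+u)\le7\epsilon$. This proves the first bound.

Next, expand $\|p^{(m+1)}\|^2$ using \eqref{eq:update} and sum over the window:
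\[
\operatorname{avg}_t\ip{p^{(m)}}{\bar x^{(m)}}
=\frac{\|p^{(t-W)}\|^2-\|p^{(t)}\|^2}{2\eta W}+\frac\eta2\operatorname{avg}_t\|\bar x^{(m)}-q\ones\|^2.
\]
The first term on the right is at most $\epsilon K/2$. On the left, replacing $\bar x^{(m)}$ by $\mu^{(m)}$ costs at most $\epsilon K$, by (G2). Replacing $\mu^{(m)}$ by $\pi^{(n)}(p^{(m)})$ costs at most $12\epsilon K$, by \eqref{eq:stale}. Hence
\begin{equation}\label{eq:price}
\operatorname{avg}_t\ip{p^{(m)}}{\pi^{(n)}(p^{(m)})}\le14\epsilon K+\frac\eta2\operatorname{avg}_t\|\bar x^{(m)}-q\ones\|^2.
\end{equation}
Since $\|\bar x^{(m)}-q\ones\|^2\le K$, Lemma~\ref{lem:dual} gives the second bound.

For the smooth case, use (G3), \eqref{eq:stale}, and the inequality $\|d\|^2\le\|d\|_1$ for $d\in[-1,1]^E$:
\[
\frac\eta2\|\bar x^{(m)}-q\ones\|^2\le\frac{3\eta}2\Bigl(4\sigma K+6\epsilon K+\|\pi^{(n)}(p^{(m)})-q\ones\|^2\Bigr).
\]
The first two terms contribute at most $2\epsilon K$ to \eqref{eq:price}. The last is canceled by the negative term in Lemma~\ref{lem:dual}.
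\end{proof}

No interaction between layers appears in this lemma. A replayed array reproduces the upstream biases under which the scouts' loads were measured, so those measurements age only through drift.

\subsection{Balance in Every Layer and Every Batch}

\begin{thm}\label{thm:main}\textbf{(Delayed ALF-LB)}
Under the assumptions of Section~\ref{sec:params}, with probability at least $1-\delta$, all iterations $2W+2\le n\le N$ satisfy
\[
I_n\le30(\Delta+\sigma),\qquad S_n\le36\epsilon+\eta/2.
\]
In the smooth case the term $\eta/2$ may be omitted. In particular, for a $\lambda$-smooth run and $\eta=1/(8\lambda)$,
\[
S_n\le36\max\Bigl\{\sqrt{8\lambda\Delta E/K},\ \sigma\Bigr\}.
\]
\end{thm}
\begin{proof}
Work on $\mathcal G$, fix an expert $k$, and put $T_0=T-M-R$. For $n>2W$, a main token selects $k$ with conditional probability $q\beta_n$, where
\[
\beta_n=\frac1W\sum_{t=n-W}^{n-1}b_k(n,t).
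\]
Lemma~\ref{lem:window} gives $|\beta_n-1|\le13\epsilon$. Adding the scouts to (G4), we get
\begin{equation}\label{eq:B}
|B^{(n)}_k-qT_0\beta_n|\le M+1.13\sigma L+\tau/\sigma\le4\sigma L.
\end{equation}

We first check that the reserve can be dealt as prescribed. By \eqref{eq:B}, $|B^{(n)}_k-qT_0|\le17\epsilon L$. Also $L-qT_0=qR+qM$, with $qR\ge18\epsilon L$ and $qM\le\epsilon L$. Hence $0\le L-B^{(n)}_k\le2qR\le R$. For $n\ge2W+2$ it follows that
\begin{equation}\label{eq:difference}
A^{(n)}_k-L=B^{(n)}_k-B^{(n-1)}_k.
\end{equation}

Using a sum of two delays makes $\beta_n$ vary slowly. We have
\[
\beta_n-\beta_{n-1}=\frac1W\sum_{t=n-W}^{n-1}\bigl[b_k(n,t)-b_k(n-1,t)\bigr]
+\frac{b_k(n-1,n-1)-b_k(n-1,n-1-W)}W.
\]
By \eqref{eq:drift}, each bracket has absolute value at most $(e^\Delta-1)(2+13\epsilon)\le3\Delta$. By Lemma~\ref{lem:window}, the last term has absolute value at most $26\epsilon/W\le26\eta q\epsilon^2\le26\Delta+\sigma$. Together with \eqref{eq:B} and \eqref{eq:difference}, this gives $I_n\le29\Delta+9\sigma$.

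For the shortfall, the conditional mean of each term in (G5) is an average of the window quantities in Lemma~\ref{lem:window}. So the main tokens contribute at most $16\epsilon+\eta/2+\sigma$, without $\eta/2$ in the smooth case. Scouts and reserve tokens contribute at most $(M+R)/T\le19\epsilon$.
\end{proof}

For fixed $E$, $K$ and $r$, Theorem~\ref{thm:collapse} forces a collapse at drift $e^{-cD}$ with batches of any size. On the same runs, over a horizon $e^{O(D)}$ and at any fixed confidence, Theorem~\ref{thm:main} gives imbalance $O(e^{-cD}+\sqrt{D/L})$ once $D$ and $L/D$ are large.

\begin{rem}[\textbf{Dependence Within Sequences}]
Attention makes the tokens of a sequence dependent. Give all tokens of a sequence the same role and delay, and replace routes and affinities by their averages over the sequence. The concentration bounds use only that these averaged routes lie in $[0,1]^E$ and sum to $K$. Thus Theorem~\ref{thm:main} also holds for independent sequences of equal length, with $T$ counting sequences and score laws referring to a uniformly chosen position.
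\end{rem}

\section{Lower Bounds for All Single-Shot Rules}\label{sec:lower}

\subsection{Notation}

Rules in this section may give every token a different array. Split the experts into sets $Z_+,Z_-$ of sizes $\lceil E/2\rceil,\lfloor E/2\rfloor$. Both have at least $K$ members, and $f_\pm=|Z_\pm|/E\ge1/3$. In every layer of our constructions, the scores contain a fresh additive term $\xi$ that is uniform on $[0,1/\lambda]^E$, with $\lambda\ge8$. The runs are therefore $\lambda$-smooth.

\subsection{The Imbalance Bound}

\begin{prop}\label{prop:floor}\textbf{(Drift and Sampling Floors)}
Let $0\le\Delta\le1/10$ and $n\ge2$. Suppose a single-shot rule has $\E S_n\le1/100$ on all $8$-smooth runs with drift $\Delta$. Then on one of them $\E I_n\ge c(\Delta+L^{-1/2})$, where $c>0$ is absolute.
\end{prop}
\begin{proof}
One layer suffices. A token has type $s\in\{+,-\}$ with probability $f_s+s\theta$. It draws a uniform $K$-subset $Q$ of $Z_s$ and has scores $\frac12\ones_Q+\xi$, with $\lambda=8$. Consider three runs, in which $\theta=0$ before iteration $n$ and $\theta\in\{0,\pm\Delta/4\}$ from then on. Each has drift $\Delta$, and the biases at iteration $n$ have the same law in all three.

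Let $e_s$ be the expected fraction of $Q$ that a type-$s$ token fails to select, averaged over the batch. Each missed expert costs at least $3/8$ in affinity. The route $\ones_Q$ is balanced when $\theta=0$. In that run, therefore, $f_+e_++f_-e_-\le\frac83\E S_n<1/10$, so $e_++e_-<3/10$.

Between the runs $\theta=\pm\Delta/4$, the expected share of selections going to $Z_+$ differs by at least $\frac\Delta2(1-e_+-e_-)\ge\Delta/3$. This share is always within $I_n$ of $f_+$. Hence $\E I_n\ge\Delta/6$ in one of the two runs.

Now take $\theta=0$ and condition on the biases. With probability at least $1/2$, the conditional expected missed fraction is at most $1/5$. Then
\[
\sum_{i,k}\operatorname{Cov}\bigl(x_{ik},\ones_{Q_i}(k)\bigr)\ge(4/5-q)KT\ge0.3KT.
\]
By Cauchy--Schwarz, $\sum_{i,k}\operatorname{Var}(x_{ik})\ge0.09KT$. So some load $A$ has variance $v\ge0.09L$. It is a sum of independent indicators, and its fourth central moment is at most $3v^2+v$. H\"older's inequality gives
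$\E|A-L|\ge\frac12\E|A-\E A|\ge v/(2\sqrt{3v+1})$,
which is at least an absolute constant times $\sqrt L$.
\end{proof}

\subsection{The Shortfall Bound}

A rule loses affinity when it cannot distinguish a shift common to all tokens from one token's own preference. The next lemma quantifies this loss.

\begin{lem}\label{lem:blur}\textbf{(Cost of an Unknown Shift)}
Let $0<h\le q/(8\lambda)$. Let $\zeta$ be independent of $\xi$, with independent uniform entries in $\{-h,h\}$ on a fixed set of $d$ coordinates and zeros elsewhere. Every route $x$ that is a function of $\xi+\zeta$ satisfies
\[
\E\ip{x}{\xi}\le\E\Top(\xi)-d\lambda h^2/4.
\]
\end{lem}
\begin{proof}
Put $w=1/\lambda$, $o=\xi+\zeta$ and $\hat\xi=\E[\xi\mid o]$. Then $\E\ip{x}{\xi}=\E\ip{x}{\hat\xi}\le\E\Top(\hat\xi)$. Consider a perturbed coordinate $k$. On $[h,w-h]$, the observation $o_k$ has density $\lambda$, and $\xi_k$ is equally likely to be $o_k\pm h$. Outside this interval, $o_k$ determines $\xi_k$. Therefore
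\[
\E(\xi_k-t)_+-\E(\hat\xi_k-t)_+=\frac\lambda2\int_h^{w-h}(h-|u-t|)_+\,du.
\]
This is nonnegative, and it equals $\lambda h^2/2$ for $t\in[2h,w-2h]$.

Replace the perturbed coordinates of $\xi$ by those of $\hat\xi$, one at a time. As a function of coordinate $k$, $\Top$ is a constant plus $(\xi_k-t)_+$, where $t$ is the $K$-th largest other coordinate and is independent of coordinate $k$. Each other coordinate, replaced or not, exceeds $w-2h$ with probability $2h\lambda$ and is below $2h$ with the same probability. The event $t>w-2h$ requires $K$ coordinates of the first kind, and $t<2h$ requires $E-K\ge K$ of the second. By Markov's inequality, each event has probability at most $2h\lambda/q\le1/4$. So each replacement lowers the expectation by at least $\lambda h^2/4$.
\end{proof}

We now build a network that presents a new shift whenever a rule has adapted to the previous one. A gate hides these shifts until drift makes it costly to avoid them.

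\begin{thm}\label{thm:sqrt}\textbf{(Square-Root Lower Bound)}
There is an absolute constant $C$ with the following property. Let $\lambda\ge8$, $0<\Delta\le(q/\lambda)^3$, $n\ge2\sqrt{\lambda/(q\Delta)}$ and $D\ge C\Delta^{-3}\ln(nT/\Delta)$. For every single-shot rule there is a $\lambda$-smooth run with drift $\Delta$ on which
\[
\E[I_n+S_n]\ge2^{-13}\sqrt{\lambda\Delta E/K}.
\]
\end{thm}
\begin{proof}
Put $\rho=\sqrt{\lambda\Delta/q}\le1/16$ and
\begin{gather*}
H=\Bigl\lceil\sqrt{\lambda/(q\Delta)}\Bigr\rceil,\qquad\alpha=\frac{H\Delta}2,\qquad h=\frac1{8\sqrt H},\qquad g=\frac{\lambda h^2}{8q},\qquad\nu=\frac g{8H},\\
J=\lceil64H/g\rceil,\qquad b=\bigl\lceil2\nu^{-2}\ln(256nTJH/g)\bigr\rceil.
\end{gather*}
Then $\rho/2\le\alpha\le\rho$, $\rho/1024\le g\le\rho/512$, $h\le q/(8\lambda)$, and $H/g=O(1/\Delta)$. The network has a gate of $b$ layers followed by $J$ blocks of $b$ layers, which fits in depth $D$. We choose it at random and bound the expectation over this choice.

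\emph{The gate.} Each gate layer $\ell$ has an independent uniform hidden sign $z_\ell$. Independently in each gate layer, a token is a \emph{reader} with probability $\alpha$ and has scores $\xi$. It has type $s\in\{+,-\}$ with probability $f_s-\alpha/2+sz_\ell\theta$ and then has scores $\frac12\ones_{Z_s}+\xi$. Define
\[
G=\frac1{bK}\sum_{\ell:\text{ the token is a reader}}\ip{x_\ell}{\ones_{Z_{z_\ell}}}.
\]
The token \emph{passes} if $G\le\alpha/4$. Its \emph{level} is then $1$, and otherwise $0$.

\emph{The blocks.} For each block layer $\ell$, draw a hidden sequence $m_{\ell,0},\dots,m_{\ell,H}\in\R^E$. Its coordinates are independent symmetric random walks from $0$ with steps $\pm h$, stopped on leaving $[-1/4,1/4]$. A token entering a block at level $c$ has scores
\[
\gamma_\ell=\tfrac12\ones+m_{\ell,c}+\xi_\ell\in[0,1]^E
\]
throughout the block. With $\kappa=\E[\Top(\xi)-q\ip{\ones}{\xi}]\ge0$, define
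\[
Y_j=\frac1{bK}\sum_{\ell\text{ in the block}}\bigl[\kappa-\ip{x_\ell-q\ones}{\gamma_\ell-m_{\ell,j}}\bigr].
\]
Always $Y_j\ge-2$. The token \emph{triggers} the block if
\begin{equation}\label{eq:trigger}
\min_{c\le j\le H}\bigl\{Y_j+(j-c)\nu\bigr\}<
\begin{cases}-g/8,&c=0,\\ g/2,&c\ge1.\end{cases}
\end{equation}
Its level then becomes $\min(c+1,H)$.

\emph{The drift.} Give iteration $n'$ the \emph{stage} $t=\min\{(n'-n+H)_+,H\}$, and set $\theta=t\Delta/4$. The two type probabilities are at least $1/4$ and move by at most $\Delta/4$ per iteration. So \eqref{eq:drift} holds in the gate. At frozen biases the law of $G$ does not depend on $\theta$, so the blocks have no drift.

\emph{At most one level is revealed per iteration.} Couple the run with a reference run in which, at stage $t$, levels are capped at $t$ and the minimum in \eqref{eq:trigger} is restricted to $j\le t$. Stage $0$ of this run uses none of the hidden variables. Stage $t$ uses only the first $t$ steps of the walks. Consider the following bad events for the reference run through iteration $n$. We bound each by $e^{-b\nu^2/2}$ using Hoeffding's inequality, for independent terms whose ranges have length at most $2$.
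\begin{enumerate}[label=(\roman*)]
\item More than half of the $bE$ walks of a block stop. By Kolmogorov's inequality, each stops with probability at most $16Hh^2=1/4$.
\item A token passes the gate at stage $0$. Its biases are independent of the signs $z_\ell$. Given the biases, $G$ is an average of $b$ independent terms with mean $\alpha/2$, and $\alpha/4\ge\nu$.
\item At stage $t$, a token of level $t$ triggers a block in which, if $t\ge1$, at least half of the walks make a $t$-th step. Here the test involves only $Y_t$, whose terms are $[\kappa-\ip{x_\ell-q\ones}{\xi_\ell}]/K$. Condition on the biases, the token's passage through earlier layers, and the walk steps before step $t$. The terms are then independent. For $t=0$ their means are nonnegative. For $t\ge1$ the $t$-th steps in this block are still uniform, so Lemma~\ref{lem:blur} gives $\E Y_t\ge\frac1{bK}\cdot\frac{bE}2\cdot\frac{\lambda h^2}4=g$. In both cases a trigger requires a deviation of at least $g/8\ge\nu$.
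\item At stage $t$, a token has $Y_j-Y_{j-1}<-\nu$ in a block, for a given $j>t$. This difference is the average of $\ip{x_\ell-q\ones}{m_{\ell,j}-m_{\ell,j-1}}/K$. Given the routes and the walks through step $j-1$, these terms are independent and centered.
\end{enumerate}
There are at most $4nTJH$ such events, so the probability that any occurs is at most $g/64$.

Suppose none occurs. By (iv), $Y_j+(j-c)\nu$ is nondecreasing for $j\ge t$, so restricting the minimum has no effect. By (i)--(iii), no token attempts to exceed the cap. Thus the true and reference runs coincide through iteration $n$. In batch $n$, no token triggers a block at level $H$, so each token triggers at most $H$ blocks.

Let $\phi$ be the probability that a uniformly chosen token of batch $n$ passes the gate in the true run. Below, expectations also average over the tokens of that batch.

\emph{Case $\phi<3/4$.} At iteration $n$ we have $\theta=\alpha/2$. In a gate layer with sign $z$, let $y$ be the route induced by the bias $v=-\frac14\ones_{Z_z}$. It sends type $z$, which has probability $f_z$, to a uniform $K$-subset of $Z_z$. It sends all other tokens to a uniform $K$-subset of $Z_{-z}$. So $y$ is balanced.

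For any route $x$ we have $\ip{y-x}{\gamma+v}\ge0$. For a reader this quantity is at least $\ip{x}{\ones_{Z_z}}/8$, since replacing an expert of $Z_z$ by an unused expert of $Z_{-z}$ gains at least $1/4-1/\lambda$. The batch average of $\ip{x-q\ones}{v}/K$ has absolute value at most $I_n$. Averaging over gate layers gives
\[
\E[I_n+S_n]\ge\frac{\E G}8\ge\frac{(1-\phi)\alpha}{32}\ge\frac\rho{256}.
\]

\emph{Case $\phi\ge3/4$.} In a block layer, let $y$ mark the $K$ largest coordinates of $\xi_\ell$. This route is balanced and independent of $m_{\ell,c}$, so $\E\ip{y-q\ones}{\gamma_\ell}=\kappa$. The vector $m_{\ell,H}$ is the same for all tokens, so the batch average of $\ip{x_\ell-q\ones}{m_{\ell,H}}/K$ is at most $I_n$. Hence $\E[I_n+S_n]$ is at least the expected average of $Y_H$ over blocks.

In a block that is not triggered, \eqref{eq:trigger} and $H\nu=g/8$ give $Y_H\ge3g/8$ at positive levels and $Y_H\ge-g/4$ at level $0$. In any block, $Y_H$ falls short of these bounds by at most $3$. Accounting for the triggered blocks and the bad events,
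\[
\E[I_n+S_n]\ge\frac{3g}8\phi-\frac g4(1-\phi)-\frac{3H}J-\frac{3g}{64}\ge\frac g8\ge2^{-13}\rho.
\]
In either case, some fixed choice of the hidden variables attains the bound.
\end{proof}

Suppose the hypotheses of Theorems~\ref{thm:main} and~\ref{thm:sqrt} both hold, with $\eta=1/(8\lambda)$ and $\delta=1/T$. Together with Proposition~\ref{prop:floor}, they show that the minimax value of $\E[I_n+S_n]$ over $\lambda$-smooth runs has order $\sqrt{\lambda\Delta E/K}+L^{-1/2}$, up to the factor $\sqrt\tau$ on the second term. We do not determine the minimax shortfall at smaller depths.

\subsection{The Pooled Benchmark Is Unattainable}\label{sec:pool}

One could instead pool the realized scores of all tokens, whatever their upstream biases, and compare with the best exactly balanced assignment of that pool. Let $S_n^{\mathrm{pool}}$ be the largest resulting deficit over layers, divided by $KT$ and truncated below at zero. No analogue of Theorem~\ref{thm:main} holds for this quantity, even without drift.

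\begin{prop}\label{prop:pool}\textbf{(Pooled Shortfall)}
Let $E=2$, $K=1$, $b=\lceil128\ln(4N^2T)\rceil$ and $D=Nb$, and suppose $T\ge200\ln(4ND)$. For every single-shot rule there is a fixed $8$-smooth network on which, with probability at least $1/2$, $I_n+S^{\mathrm{pool}}_n>1/160$ for all $n\le N$.
\end{prop}
\begin{proof}
Form $N$ blocks of $b$ layers, and give each layer an independent uniform hidden expert $k_\ell$. In each block a token is live or dead, and in the first block all tokens are live. Each token tosses an independent coin in each layer, with heads probability $1/4$. It is \emph{blank} in that layer if it is dead or the coin shows heads. Blank tokens have scores $\xi$, with $\lambda=8$. Other tokens have scores $\xi+\frac34\ones_{\{k_\ell\}}$. A \emph{mistake} is a blank token selecting $k_\ell$. A token is live after a block exactly when it made at most $b/16$ mistakes in that block.

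In a reference run, declare all tokens of batch $n$ dead after every block $j\ge n$. The reference biases at iteration $n$ are independent of the hidden experts of those blocks. In each of their layers, independently with probability $1/8$, a given token's coin shows heads and it makes a mistake. By Hoeffding's inequality, all the declarations are correct except with probability $N^2Te^{-b/128}\le1/4$. In that case the two runs coincide, and no token is live after block $N$. Also, except with probability $NDe^{-T/200}\le1/4$, at most $0.3T$ coins show heads in each layer and batch. Assume both events.

Suppose at least $0.8T$ tokens of batch $n$ enter a block live. Each of its layers then has at least $T/2$ non-blank tokens. Let $eT$ be the number of mistakes in one layer. Moving at most $I_nT/2$ tokens balances this layer, losing at most $I_nT/2$ in affinity and removing at most $I_nT/2$ mistakes. Each remaining mistake can be swapped with a distinct non-blank token on the other expert, gaining at least $1/2$. Thus
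\[
S^{\mathrm{pool}}_n\ge\tfrac12(e-I_n/2)-I_n/2,\qquad\text{so}\qquad e\le2(I_n+S^{\mathrm{pool}}_n).
\]
If $I_n+S^{\mathrm{pool}}_n\le1/160$, Markov's inequality shows that at least $0.8T$ tokens leave the block live. By induction they do so after block $N$, a contradiction. Averaging gives a fixed choice of the hidden experts.
\end{proof}

\end{document}
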